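# Optimal inspection reverses the robustness of exponential-polynomial divergence estimation for nondestructive one-shot devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust life test of nondestructive one-shot devices (NOSD) involves two choices: a divergence that resists contamination, and inspection times that make the resulting estimator precise. This study asks whether the first choice survives the second. The question is answered for the minimum exponential-polynomial divergence estimator (MEPDE) under the Log-logistic progressive stress model. Every inspection schedule that approaches full efficiency must nearly equalize the cell probabilities within each group. With $m$ cells, the least excess variance is asymptotic to $L/m$ for an explicit constant $L$, whereas maximum likelihood attains $O(m^{-2})$. On every schedule approaching full efficiency, a vanishing proportion of outliers can move the MEPDE to any parameter value with a sufficiently heavy tail. For A-optimal plans, the attainable values are determined exactly, and the tolerated contamination is $m^{-g/(1+g)+o(1)}$, where $g$ is fixed by the tuning parameters. On the same plans, the maximum likelihood estimator (MLE) tolerates contamination of order at least $1/\ln m$. Optimizing the design therefore makes the robust estimator asymptotically less robust than the MLE.

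**Keywords:** Nondestructive one-shot device; Progressive stress; Exponential-polynomial divergence; A-optimal design; Breakdown.

## 1. Introduction

In an NOSD test, the data are the numbers of devices failing between consecutive inspections. Outlying counts can distort the MLE, so estimation by density power divergence (DPD) [2] has been widely adopted for such tests; see [5] and references therein. The exponential-polynomial divergence (EPD) of Singh et al. [4] contains both the DPD and the Bregman exponential divergence [3]. Baghel and Mondal [1] developed the MEPDE for NOSD under progressive stress. They showed that its influence function is bounded, and then searched numerically for inspection times minimizing the trace of its asymptotic covariance matrix.

These two steps interact. The EPD gains robustness by giving little weight to cells of small probability, but the cell probabilities are set by the inspection times. A design criterion that rewards only precision is free to cancel the downweighting. Whether it does so, and how much robustness then remains, appears not to have been examined.

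For classical estimators, the choice of inspection times is well understood. Kulldorff [6] studied optimal grouping, Meeker [7] studied the planning of inspections in life tests, and Eubank [8] obtained asymptotically optimal spacings. Adding an inspection never harms the MLE. For the MEPDE it also changes the weights in the estimating equation, so these results do not carry over.

The global robustness of divergence estimators has been studied with the observation scheme held fixed. Basu et al. [2] computed the DPD breakdown point in the normal model. Roy et al. [9] and Jana et al. [10] gave general lower bounds, and Roy et al. [11] optimized the divergence under a breakdown constraint. The bound in [10, Corollary 3.1.2] depends on norms of the true and contaminating densities. Formally applied to $m$ equiprobable cells, it has the order of the stability bound in Result 4(i) below, although it assumes asymptotically singular contamination and has no converse. For interval-monitored tests, Martín [12] examined the influence of the first cell as its probability tends to zero.

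This study treats the schedule as the variable. It describes all nearly efficient schedules, finds the sharp asymptotics of the A-optimal plan, and determines the exact exponent of the tradeoff between efficiency and tolerated contamination. The proofs use the triangle inequality argument for minimum distance estimators of Donoho and Liu [13], and the standard identity that expresses excess variance as a squared distance between influence functions.

Sections 2 and 3 describe the model and the estimator. Section 4 treats optimal design, and Section 5 treats robustness. Section 6 evaluates the thresholds for the setting of [1], and Section 7 concludes. Proofs are collected in the appendices.

## 2. Progressive stress model

### 2.1. Assumptions

The model is that of [1].

- There are $k\ge2$ groups. Group $i$ contains $N_i=\pi_iN$ devices, where the proportions $\pi_i>0$ are fixed.
- Group $i$ is exposed to the stress $\nu_it$, where $\nu_i>0$ and $\nu_1\ne\nu_2$.
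- For $\theta=(a,b,\mu)\in\Theta=(0,\infty)^3$, the survival function in group $i$ is
$$S_i(t;\theta)=\big[1+(a\nu_i^b)^\mu t^{\mu(b+1)}\big]^{-1/(b+1)}.$$

Put $\sigma=\mu(b+1)$. Then $1-S_i$ is of order $t^\sigma$ near zero and $S_i$ is of order $t^{-\mu}$ near infinity. With $\theta_0$ denoting the true value, define
$$\rho(\theta)=\min\{\sigma/\sigma_0,\ \mu/\mu_0\}.$$
A small value of $\rho(\theta)$ means that at least one tail is much heavier under $\theta$ than under $\theta_0$.

A *schedule* consists of inspection times $0<\tau_{i1}<\dots<\tau_{iJ_i}$ for each group. Counting the survivor cells, it has $m=\sum_i(J_i+1)$ cells. Their probabilities form the array $p(\theta)=(p_{ij}(\theta))$, and $p^0=p(\theta_0)$. Sums without indices run over all cells.

## 3. Exponential-polynomial divergence

Fix $\alpha\in\mathbb R$, $\beta\in[0,1]$ and $\gamma\in(0,1]$. Up to an irrelevant linear term, the EPD is generated by
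$$B(x)=\frac{\beta}{\alpha^2}(e^{\alpha x}-1-\alpha x)+\frac{1-\beta}{\gamma}x^{1+\gamma},$$
where the first term is $\beta x^2/2$ if $\alpha=0$. The choice $\beta=0$ gives the DPD. For an array $q$ of cell proportions, let
$$D(q,p)=\sum\{B(q_{ij})-B(p_{ij})-(q_{ij}-p_{ij})B'(p_{ij})\}.$$
Denote by $T_{EP}(q)$ the set of minimizers of $D(q,p(\theta))$ over $\Theta$, and by $T_{ML}(q)$ the set of maximizers of $\sum\pi_iq_{ij}\ln p_{ij}(\theta)$.

The estimating equation of the MEPDE is $\sum w(p_{ij})(q_{ij}-p_{ij})u_{ij}=0$, where $u_{ij}=\nabla\ln p_{ij}$ and
$$w(x)=xB''(x)=(1-\beta)(1+\gamma)x^\gamma+\beta xe^{\alpha x}.$$
The rates below depend on the tuning parameters only through
$$g=\begin{cases}\gamma,&\beta<1,\\ 1,&\beta=1,\end{cases}\qquad\qquad \rho_c=\frac{g}{1+g}.$$

The asymptotic covariance matrix of $\sqrt N(\hat\theta_{EP}-\theta_0)$ is $V=J_{EP}^{-1}K_{EP}J_{EP}^{-1}$. With all terms evaluated at $\theta_0$,
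$$J_{EP}=\sum p_{ij}w(p_{ij})u_{ij}u_{ij}^T,\qquad K_{EP}=\sum_{i=1}^k\pi_i^{-1}\operatorname{Cov}_i\{w(p_{ij})u_{ij}\},$$
where $\operatorname{Cov}_i$ refers to drawing $j$ with probability $p_{ij}$. This is Result 2 of [1] with the factors $\pi_i^{-1}$ inserted to account for the group sizes. Under equal allocation they only rescale $V$.

Let $I$ be the Fisher information per device under continuous monitoring. The *excess variance* of a schedule is
$$\Delta=\operatorname{Tr}V-\operatorname{Tr}I^{-1}\ge0,$$
with $\Delta=\infty$ if $J_{EP}$ is singular.

All limits are taken along sequences of schedules, with the model and tuning parameters fixed. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on the schedule. The statement $T(q)\to\theta$ means that $T(q)$ is eventually nonempty and contained in any given neighbourhood of $\theta$.

## 4. Optimal design

For small $\lambda>0$, let $x_i$ be the least positive root of $w(x)=\lambda\pi_i$, and let $m_i=\lceil1/x_i\rceil$. The *equal-probability schedule* divides group $i$ into $m_i$ cells of probability $1/m_i$ under $\theta_0$. Define
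$$c_*=1+\sum_{l\ge1}\big\{1-l(l+1)\ln^2(1+1/l)\big\}\approx1.08,$$
$$\Lambda=c_*\big(|I^{-1}\nabla\ln\sigma|^2+|I^{-1}\nabla\ln\mu|^2\big),\qquad L=\Lambda\Big(\sum_i\pi_i^{-1/g}\Big)\Big(\sum_i\pi_i^{1+1/g}\Big),$$
where the gradients are evaluated at $\theta_0$.

**Result 1.** *Along any sequence of schedules with $\Delta\to0$, the following hold.*

*(i) There are numbers $h$, with $1/m\lesssim h\lesssim\Delta$, such that for each $\eta>0$ the cells with $|p^0_{ij}/(\pi_i^{1/g}h)-1|>\eta$ have total probability $O(\Delta)$.*

*(ii) $\liminf m\Delta\ge L$.*

*The equal-probability schedules attain $m\Delta\to L$.*

*Proof.* See Appendix B.1. ∎

Under equal allocation $L=k\Lambda$, which does not depend on $(\alpha,\beta,\gamma)$. The MLE attains the classical excess $O(m^{-2})$ by inspecting more finely in the tails. The MEPDE cannot benefit from such small cells, because it downweights them.

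Now consider the problem of minimizing $\operatorname{Tr}V/N$ over $N$ and the schedule, subject to
$$c_a+c_uN+c_0\sum_i\tau_{iJ_i}+c_s\sum_iJ_i\le C_r.$$
This is the budget constraint of [1], without salvage value and without a cap on duration. Assume $c_u,c_s>0$ and $c_a,c_0\ge0$, with $\mu_0>1$ if $c_0>0$, and treat $N$ as continuous. A plan is called *A-optimal* if it exhausts the budget and its criterion is within a factor $1+C_r^{-2}$ of the infimum. Such plans exist for large $C_r$ and include every exact minimizer.

**Result 2.** *As $C_r\to\infty$, A-optimal plans satisfy*
$$m\sim\Big(\frac{LC_r}{c_s\operatorname{Tr}I^{-1}}\Big)^{1/2},\qquad N\asymp m^2,\qquad m\Delta\to L,$$
*and eventually $\min p^0_{ij}\ge m^{-32/g}$.*

*Proof.* See Appendix B.2. ∎

## 5. Property of robustness

If a proportion $\epsilon$ of each group has an arbitrary lifetime distribution, the cell probabilities range over
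$$\mathcal N_\epsilon=\{(1-\epsilon)p^0+\epsilon r:\ \text{each row of } r \text{ is a probability vector}\}.$$

### 5.1. Arbitrary efficient schedules

The next result assumes nothing about the number or position of the inspections.

**Result 3.** *Let $\theta^*\in\Theta$ and $0<\xi<\rho(\theta^*)<\rho_c$. Along any sequence of schedules with $\Delta\to0$, there are arrays $q\in\mathcal N_\epsilon$ with $\epsilon=\Delta^\xi$ such that $T_{EP}(q)\to\theta^*$.*

*Proof.* See Appendix B.3. ∎

The conclusion persists if the minimization is restricted to a compact set containing $\theta^*$.

The mechanism is as follows. By Result 1, nearly all cells of a group receive the same weight at $\theta_0$. Under a heavier-tailed value $\theta^*$, the extreme cells become the most probable ones, so they receive the largest weights. They dominate the divergence when the likelihood ratio of $\theta^*$ to $\theta_0$ has an infinite moment of order $1+g$, which happens for $\rho(\theta^*)\le\rho_c$.

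### 5.2. The attainable limits

For a sequence of schedules and $\epsilon=m^{-\xi}$, let $\mathcal L(\xi)$ be the set of all subsequential limits in $\Theta$ of points $\hat\theta\in T_{EP}(q)$ with $q\in\mathcal N_\epsilon$.

**Result 4.** *(i) If $\Delta\to0$ and $\epsilon=o(m^{-\rho_c})$, then $T_{EP}(q)\to\theta_0$ for every choice of $q\in\mathcal N_\epsilon$.*

*(ii) Suppose that $m\to\infty$ and $\Delta=O(1/m)$, as holds for A-optimal plans. For $0<\xi<\rho_c$,*
$$\mathcal L(\xi)=\{\theta_0\}\cup\{\theta\in\Theta:\ \xi\le\rho(\theta)\le\rho_c\}.$$

*(iii) On the equal-probability schedules, let $\epsilon=m^{-\xi}$ with $0<\xi<\rho_c$, and let every outlying device survive the test. Then $\theta_0$ is not a limit point of $T_{EP}(q)$.*

*Proof.* See Appendix B.4. ∎

Since $\rho_c\le1/2$, part (ii) rules out a gradual loss of accuracy. Any limit other than $\theta_0$ underestimates $\mu$ or $\sigma$ by a factor of at least two. Part (iii) shows that a very simple contamination already destroys consistency.

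### 5.3. Comparison with maximum likelihood

**Result 5.** *(i) For A-optimal plans of the MEPDE, if $\epsilon=o(1/\ln m)$, then $T_{ML}(q)\to\theta_0$ for every choice of $q\in\mathcal N_\epsilon$.*

*(ii) Suppose instead that each group is inspected at the times $e^{l/n}$, $l=-n^2,\dots,n^2$, with $n\to\infty$. Restrict both estimators to a compact neighbourhood of $\theta_0$. Then $T_{EP}(q)\to\theta_0$ whenever $q\in\mathcal N_\epsilon$ and $\epsilon\to0$. The MLE is inconsistent if the outlying devices survive the test and $n\epsilon\to\infty$.*

*Proof.* See Appendix B.5. ∎

Part (ii) is the familiar ranking of the two estimators. It shows that, on a compact parameter set, frequent inspection alone does not cause the reversal.

These results can be summarized through a breakdown quantity. Fix any compact neighbourhood $\mathcal K$ of $\theta_0$. Let $\epsilon_{EP}$ be the infimum of those $\epsilon$ for which some $q\in\mathcal N_\epsilon$ makes $T_{EP}(q)$ empty or not contained in $\mathcal K$, and define $\epsilon_{ML}$ likewise. Since $\rho(\theta)$ does not involve $a$, Result 3 applies to targets outside $\mathcal K$ with $\rho(\theta^*)$ arbitrarily close to $\rho_c$. Hence every sequence with $\Delta\to0$ satisfies
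$$m^{-\rho_c}\lesssim\epsilon_{EP}\le\Delta^{\rho_c-o(1)}.$$
For A-optimal plans,
$$\epsilon_{EP}=m^{-g/(1+g)+o(1)},\qquad\text{while}\qquad \epsilon_{ML}\gtrsim\frac1{\ln m}.$$
In particular, the exponent $\rho_c$ in the upper bound cannot be improved.

The conclusions also hold for the estimators computed from a sample.

**Result 6.** *Suppose that $N/m\to\infty$, as holds for A-optimal plans. The convergences in Results 3, 4(i) and 5(i) hold in probability when $q$ is replaced by the observed proportions of independent devices with cell probabilities $q$.*

*Proof.* See Appendix B.6. ∎

## 6. Numerical illustration

Table 1 evaluates the thresholds at $\theta_0=(1.6,1.1,2.7)$ for tuning parameters favoured in the simulation and design studies of [1]. By Result 4(ii), every wrong limit satisfies at least one of the last two columns.

**Table 1.** Thresholds for A-optimal plans.

| Tuning $(\alpha,\beta,\gamma)$ | $g$ | Exponent $\rho_c$ | $\mu$ at most | $\mu(b+1)$ at most |
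|---|---|---|---|---|
| $(2.5,0.5,0.14)$ | 0.14 | 0.123 | 0.332 | 0.696 |
| $\beta=0,\ \gamma=0.3$ | 0.30 | 0.231 | 0.623 | 1.308 |
| $(-1,0.8,0.94)$ | 0.94 | 0.485 | 1.308 | 2.747 |
| $(2,1,1)$ | 1 | 0.500 | 1.350 | 2.835 |

A larger $\gamma$ is normally regarded as more robust. After the design is optimized, it makes the tolerated contamination decay faster.

## 7. Conclusion

No choice of inspection times makes the MEPDE with fixed tuning both asymptotically fully efficient and resistant to a fixed proportion of outliers. A-optimal plans attain the best exponent in this tradeoff, yet they tolerate less contamination than the MLE does on the same data. A design criterion for a divergence estimator should therefore constrain the bias under contamination as well as the variance.

The results are asymptotic and require both the number of inspections and the test duration to grow. They do not rank the estimators for small plans, such as the nine-inspection plans computed in [1]. For small $\gamma$, the reversal may need a very large $m$. The behaviour at the critical exponent $\xi=\rho_c$, and the optimal plan under a bias constraint, are left open.

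## Appendix A. Description of the score and auxiliary lemmas

### A.1. The score

Put $y=\ln t$, $\kappa=1/(b+1)\in(0,1)$ and $y_i=-\kappa\ln a-(1-\kappa)\ln\nu_i$. Let $z=\sigma(y-y_i)$ and $v=e^z/(1+e^z)$. Then $\mu=\kappa\sigma$ and $S_i=(1-v)^\kappa$. The density $f_i$ of the log-lifetime satisfies
$$\ln f_i=\ln\mu+z-(1+\kappa)\ln(1+e^z)=\ln\mu-\kappa z-(1+\kappa)\ln(1+e^{-z}).\tag{A1}$$
Its slope in $y$ is $\sigma\{1-(1+\kappa)v\}$, which decreases from $\sigma$ to $-\mu$.

Represent a device by $(i,s)$, where $i$ has probability $\pi_i$ and $s=1-S_i(t;\theta_0)$ is uniform on $(0,1)$. The symbols $P$, $E$ and $\|\cdot\|$ denote probability, expectation and the $L^2$ norm on this space. Cells are intervals in $s$ of length $\ell=p^0_{ij}$, and a bar denotes averaging over cells.

The score $u=\nabla\ln f_i$ at $\theta_0$ satisfies $E(u\mid i)=0$, $Euu^T=I$ and $\bar u=u_{ij}$. Differentiating (A1) gives
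$$u=-\sigma e_1\nabla y_i+e_2\nabla\ln\sigma+e_3\nabla\ln\kappa,$$
$$e_1=1-(1+\kappa)v,\qquad e_2=1+ze_1,\qquad e_3=1+\kappa\ln(1-v)=1+\ln(1-s).$$
The three gradients are linearly independent, because $(y_i,\sigma,\kappa)$ is a smooth reparametrization of $\theta$. Also $u\neq0$, since $e_1=0$ forces $e_2=1$. Further,
$$e_2=1+\ln s+\ln(1-s)+\ln(v/s)-(1+\kappa)\{v\ln v+(1-v)\ln(1-v)\},$$
where $v=1-(1-s)^{1/\kappa}$. Therefore
$$u=(\nabla\ln\sigma)\ln s+(\nabla\ln\mu)\ln(1-s)+u_i^\circ(s),\tag{A2}$$
where $u_i^\circ$ is continuous on $[0,1]$ and has a square integrable derivative.

By (A1), $f_i\asymp\min(e^{\sigma y},e^{-\mu y})$. Hence the likelihood ratio $Z_\theta=f_i(\cdot\,;\theta)/f_i(\cdot\,;\theta_0)$ satisfies, locally uniformly in $\theta$,
$$Z_\theta\asymp s^{\sigma/\sigma_0-1}(1-s)^{\mu/\mu_0-1},\qquad p_{ij}(\theta)=\ell\bar Z_\theta.\tag{A3}$$

**Lemma 1.** *If $\max\ell\to0$ and $\sum|p(\theta)-p^0|\to0$ along a sequence of schedules and points $\theta\in\Theta$, then $\theta\to\theta_0$.*

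*Proof.* The hypotheses and monotonicity give $S_1(\cdot\,;\theta)\to S_1(\cdot\,;\theta_0)$ uniformly. The functions $-\ln S_1$ are convex in $y$, so their derivatives converge pointwise. The reciprocal of the derivative is $\mu^{-1}+\mu^{-1}e^{\sigma y_1}e^{-\sigma y}$. Its values at $y=0,1,2$ determine $\sigma$, $\mu$ and $y_1$ continuously. ∎

### A.2. Efficiency forces constant weights

For $\lambda>0$, put $W=w(\ell)/(\lambda\pi_i)$, $d_i=E(W\bar u\mid i)$ and $\psi=W\bar u-d_i$. Then $J_{EP}=\lambda E\psi u^T$ and $K_{EP}=\lambda^2E\psi\psi^T$. The function
$$\varphi=(E\psi u^T)^{-1}\psi\tag{A4}$$
is constant on cells and satisfies $E\varphi u^T=\mathrm{Id}$ and $\|\varphi\|^2=\operatorname{Tr}V$. Consequently,
$$\Delta=\|\varphi-I^{-1}u\|^2=\|\varphi-I^{-1}\bar u\|^2+\|I^{-1}(u-\bar u)\|^2.\tag{A5}$$

**Lemma 2.** *Let $G=-\ln\{s(1-s)\}>1$. If $\Delta\to0$, then $\max\ell\to0$, and $\lambda$ can be chosen so that*
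$$\|W\bar u-u\|^2\lesssim\Delta,\qquad E\{(W-1)^2\bar G^2\}\lesssim\Delta.$$

*Proof.* By (A5), $\|u-\bar u\|^2\lesssim\Delta$. In each group $e_3$ is a linear function of $u$, and $|de_3/ds|\ge1$. Thus $\sum\ell^3\lesssim\Delta$, and $\max\ell\to0$.

Next, no nonzero polynomial vanishes on the curve $(e_1,e_2,e_3)$, $0<v<1$. Indeed, by analytic continuation around $v=0$ and $v=1$, such an identity would persist when $\ln v$ and $\ln(1-v)$ are shifted independently by integer multiples of $2\pi\sqrt{-1}$. Being polynomial, it would persist under all shifts. When $e_1\ne0$, these shifts give $(e_2,e_3)$ every value, so the polynomial is zero.

Suppose that the cross product $u\times(A_0u+d)$ vanishes throughout one group, for a matrix $A_0$ and a vector $d$. By the previous paragraph, $x\times(A_0x+d)=0$ for all $x\in\mathbb R^3$. This forces $d=0$ and $A_0$ to be scalar. Hence
$$(A_0,d_1,\dots,d_k)\longmapsto E|u\times(A_0u+d_i)|\tag{A6}$$
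is a norm on the finite-dimensional space where $\operatorname{Tr}A_0=0$.

Choose $\lambda=\operatorname{Tr}(J_{EP}I^{-1})/3$ and put $A=J_{EP}I^{-1}/\lambda$. Since $J_{EP}$ is positive definite, $J_{EP}/\lambda$ and $A$ are bounded. By (A5),
$$W\bar u=Au+d_i+e,\qquad\|e\|\lesssim\Delta^{1/2}.\tag{A7}$$
Averaging over cells and taking the cross product with $\bar u$ eliminates $W$ and gives $\bar u\times(A\bar u+d_i)=-\bar u\times\bar e$. The Cauchy–Schwarz inequality then yields
$$E|u\times(Au+d_i)|\lesssim\Delta^{1/2}(1+\max_i|d_i|).$$
The left side is the norm (A6) at $A_0=A-\mathrm{Id}$. For small $\Delta$ it follows that $|A-\mathrm{Id}|+\max_i|d_i|\lesssim\Delta^{1/2}$. Now (A7) gives $\|W\bar u-u\|^2\lesssim\Delta$, and hence $\|(W-1)\bar u\|^2\lesssim\Delta$.

It remains to check that $|\bar u|\gtrsim\bar G$ on all sufficiently short cells. By (A2), $-u^T\nabla\ln\sigma\gtrsim G$ near $s=0$ and $-u^T\nabla\ln\mu\gtrsim G$ near $s=1$. Elsewhere $G$ is bounded, while $u$ is uniformly continuous and bounded away from zero. ∎

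We have $w(x)\asymp x^g$ on $(0,1]$, and $w(x)\sim c_wx^g$ as $x\to0$ for some $c_w>0$. With $\lambda$ from Lemma 2, put $h=(\lambda/c_w)^{1/g}$ and $h_i=\pi_i^{1/g}h$. Then, uniformly over cells,
$$W=(1+o(1))(\ell/h_i)^g.\tag{A8}$$
Call a cell *regular* if $1/2\le W\le2$. Regular cells have $\ell\asymp h$, and by Lemma 2 the other cells have total length $O(\Delta)$. In particular, $h\to0$.

### A.3. A metric equivalent to the divergence

Define the metric $\varrho$ by
$$\varrho(q,p)^2=\sum\big(q_{ij}^{(1+g)/2}-p_{ij}^{(1+g)/2}\big)^2.$$
A summand of $D$ has the form $\int_p^q(q-t)B''(t)\,dt\asymp\int_p^q(q-t)t^{g-1}dt$. The ratio of the last integral to the corresponding summand of $\varrho^2$ is homogeneous of degree zero. It extends to a positive continuous function on the segment $p+q=1$. Thus $D\asymp\varrho^2$, and the triangle inequality gives
$$D(q,p)\le D(q,p')\quad\Longrightarrow\quad\varrho(p,p')\lesssim\varrho(q,p').\tag{A9}$$

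Let $\mathcal C$ be a set of cells of length at least $x$. Concavity of $t^{(1+g)/2}$ and the Cauchy–Schwarz inequality give
$$\varrho(p,p^0)^2\gtrsim\sum_{\mathcal C}\ell^{g-1}(\ell-p)_+^2\gtrsim x^g\Big\{\sum_{\mathcal C}(\ell-p)_+\Big\}^2.\tag{A10}$$
Apply this to the regular cells, and use $\sum|p-\ell|=2\sum(\ell-p)_+$ together with Lemma 1. When $\Delta\to0$, the outcome is
$$\varrho(p(\theta),p^0)^2=o(h^g)\quad\Longrightarrow\quad\theta\to\theta_0.\tag{A11}$$

## Appendix B. Proof of Results

### B.1. Proof of Result 1

By Lemma 2 and (A8), the cells with $|\ell/h_i-1|>\eta$ have total length $O(\Delta)$. Counting the remaining cells gives
$$m\ge(1-o(1))\sum_i1/h_i.\tag{B1}$$
We claim that
$$\Delta\ge(1-o(1))\,\Lambda\sum_i\pi_ih_i.\tag{B2}$$

By passing to subsequences, it suffices to treat the case $\Delta=O(h)$. Every cell then has length $O(h)$. Fix an integer $n$. The cells of group $i$ that meet $(0,(n+1)h_i)$ have $\bar G\ge|\ln h|-O(1)$. By Lemma 2, those among them with $|W-1|>|\ln h|^{-1/2}$ have total length $o(h)$. Therefore the first $n$ of the others, rescaled by $1/h_i$, converge to $(0,1),\dots,(n-1,n)$.

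Let $U$ be uniform on $(0,1)$. By (A2), these $n$ cells contribute
$$(1+o(1))\,\pi_ih_i\,|I^{-1}\nabla\ln\sigma|^2\sum_{l=0}^{n-1}\operatorname{Var}\ln(l+U)$$
to the last term of (A5). The same holds at $s=1$, with $\nabla\ln\mu$ in place of $\nabla\ln\sigma$. Direct integration gives $\sum_{l\ge0}\operatorname{Var}\ln(l+U)=c_*$, so letting $n\to\infty$ proves (B2). Inequalities (B1) and (B2) give $1/m\lesssim h\lesssim\Delta$, and their product gives (ii).

For the equal-probability schedules, apply (A2) separately to the left and right halves of each group. By the Poincaré inequality, a term with square integrable derivative differs from its cell averages by $O(1/m)$ in norm. Hence
$$\|I^{-1}(u-\bar u)\|^2\sim\Lambda\sum_i\pi_i/m_i\sim L/m.$$
Take for $\lambda$ the value that defines the schedule. Since $xw'(x)/w(x)\to g$ as $x\to0$, the weight $W$ is $1+O(1/m)$. It is constant in each group, so $d_i=0$. Also $E\bar u\bar u^T=I+O(1/m)$. Thus $\|\varphi-I^{-1}\bar u\|=O(1/m)$, and (A5) gives $m\Delta\to L$. ∎

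For the MLE rate quoted after Result 1, cut each group at $s=(j/n)^3/2$ and $s=1-(j/n)^3/2$, $j=1,\dots,n$. The $j$th cell from either end has length $O(j^2/n^3)$, and the logarithms in (A2) have variance $O(j^{-2})$ on it. The information loss is therefore $O(n^{-2})$.

### B.2. Proof of Result 2

Put $t_0=\operatorname{Tr}I^{-1}$ and $m_*^2=LC_r/(c_st_0)$. Let $X=c_a+c_0\sum_i\tau_{iJ_i}+c_s(m-k)$. When the budget is exhausted, the criterion is proportional to
$$\Phi=\frac{t_0+\Delta}{1-X/C_r}\ \ge\ t_0+\Delta+\frac{L(m-k)}{m_*^2}.$$
An equal-probability schedule with $m\sim m_*$ has $\tau_{iJ_i}\asymp m^{1/\mu_0}$. Hence it has $X\sim c_sm_*$ and $\Phi=t_0+(2+o(1))L/m_*$. An A-optimal plan therefore satisfies
$$\Delta+Lm/m_*^2\le(2+o(1))L/m_*.$$
So $\Delta\to0$, and Result 1 gives $\Delta\ge(L-o(1))/m$. These two inequalities force $m\sim m_*$ and $m\Delta\to L$. Since $\Phi\to t_0$, also $N\sim C_r/c_u\asymp m^2$.

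Let $x$ be the least cell length, and merge that cell with a neighbour. Keep $\lambda\asymp m^{-g}$ fixed, and consider the change in $w(\ell)\bar u$. Since $u\in L^4$, every cell has $|\bar u|\lesssim\ell^{-1/4}$. There are two cases.

- If the neighbour has length at most $x^{1/2}$, then the old and new functions both have norm $O(x^{1/8})$ on the union of the two cells.
- Otherwise, both have norm $O(x^{1/4})$ on the short cell. On the neighbour, $w(\ell)$ changes by $O(x^g)$ and $\bar u$ changes by $O(x^{1/2}x^{-1/4})$.

Thus $W\bar u$ changes by $O(m^gx^{g/8})$ in norm. By (A4), $\operatorname{Tr}V$ is a Lipschitz function of $W\bar u$ on an $L^2$ neighbourhood of $u$, and $W\bar u\to u$ by Lemma 2.

If $x<m^{-32/g}$, the merger changes $\operatorname{Tr}V$ by $O(m^{-3})$. The saved inspection multiplies $N$ by at least $1+c_s/C_r$, where $C_r\asymp m^2$. This contradicts A-optimality for large $C_r$. ∎

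### B.3. Proof of Result 3

Put $\zeta(\theta)=g-(1+g)\rho(\theta)$. Since $h\lesssim\Delta$, there is a constant $K_0$ with the following property. For $K_0\Delta\le x\le1/4$, the regular cells of any group that lie in $(x,2x)$ have total length at least $x/2$, and so do those in $(1-2x,1-x)$. Let $\mathcal W_i(x)$ be the first collection in group $i$ if $\rho(\theta)=\sigma/\sigma_0$, and the second otherwise. By (A3), locally uniformly in $\theta$,
$$\sum_{\mathcal W_i(x)}p_{ij}(\theta)^{1+g}\asymp h^gx^{-\zeta(\theta)}.\tag{B3}$$

In the rest of this proof, $\rho$, $\zeta>0$, $Z$ and $\mathcal W_i$ refer to $\theta^*$, and $p^*=p(\theta^*)$. Choose $\eta\in(0,1)$ with $(1-\eta)\rho>\xi$. Put $x_0=\Delta^{1-\eta}$ and $M=x_0^{\rho-1}$.

*Step 1: the contamination.* By (A3), $Z\lesssim\min(s,1-s)^{\rho-1}$. Hence $E(Z;\mathcal E)\lesssim P(\mathcal E)^\rho$ for every event $\mathcal E$. Taking $\mathcal E=\{\bar Z>t\}$ gives
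$$P(\bar Z>t)\lesssim t^{-1/(1-\rho)}.\tag{B4}$$
The cells with $\bar Z>M$ therefore have $p^*$-mass $O(x_0^\rho)$.

Set $q_{ij}=p^*_{ij}$ on these cells and $q_{ij}=t_ip^0_{ij}$ on the others, where $t_i$ makes row $i$ sum to one. Then $1-O(x_0^\rho)\le t_i\le1$. Since $x_0^\rho=o(\Delta^\xi)$, eventually $q\ge(1-\epsilon)p^0$, that is, $q\in\mathcal N_\epsilon$.

*Step 2: the fit of $\theta^*$.* Since $\ell^g\asymp h^gW$,
$$\varrho(q,p^*)^2\lesssim h^gE\big[W\{1+\min(\bar Z,M)^{1+g}\}\big].$$
The condition $\rho<\rho_c$ is equivalent to $1+g>1/(1-\rho)$. Integrating (B4) therefore gives $E\min(\bar Z,M)^{1+g}\lesssim M^{1+g}x_0$. Also, $E(W;W>2)\le2E(W-1)^2\lesssim\Delta\le x_0$. Splitting the expectation according to whether $W\le2$ yields
$$\varrho(q,p^*)^2\lesssim h^gM^{1+g}x_0=h^gx_0^{-\zeta}.\tag{B5}$$

*Step 3: an equally good fit has the same tail.* Let $\theta\in\Theta$ be any point with $D(q,p(\theta))\le D(q,p^*)$. By (A9) and (B5),
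$$\sum(p^*_{ij})^{1+g}\big\{(p_{ij}(\theta)/p^*_{ij})^{(1+g)/2}-1\big\}^2\lesssim h^gx_0^{-\zeta}.$$
Compare this with (B3) for $x=\Delta^{1-l\eta/5}$, $l=1,2,3,4$. In each case $x/x_0\le\Delta^{\eta/5}$. So each $\mathcal W_i(x)$ contains a cell with $p_{ij}(\theta)/p^*_{ij}=1+O(\Delta^c)$, where $c$ denotes a positive constant that may change from line to line.

By Cauchy's mean value theorem, this ratio equals the ratio of the densities at some point of the cell. Each group thus has points $Y_1<Y_2<Y_3<Y_4$, all in the same tail, with
$$\ln f_i(Y_l;\theta)=\ln f_i(Y_l;\theta^*)+O(\Delta^c).\tag{B6}$$
Their absolute values and their gaps are all of order $\ln(1/\Delta)$.

*Step 4: the tail determines the parameter.* Suppose first that the points lie in the right tail. By (A1), the right side of (B6) is $\ln\mu^*-\mu^*(Y_l-y_i^*)+O(\Delta^c)$. The secant slope of $\ln f_i(\cdot\,;\theta)$ on $[Y_1,Y_2]$ thus tends to $-\mu^*$. Hence $\sigma>\mu\ge\mu^*/2$, and the slope at $Y_2$ is negative, which forces $z(Y_2)>0$.

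It follows that $e^{-z}=O(\Delta^c)$ at $Y_3$ and $Y_4$. At these two points, (B6) becomes
$$\ln\mu-\mu(Y_l-y_i)=\ln\mu^*-\mu^*(Y_l-y_i^*)+O(\Delta^c).$$
This gives $\mu=\mu^*+O(\Delta^c)$, and then $y_i\to y_i^*$ for each $i$. Since $y_2-y_1=(1-\kappa)\ln(\nu_1/\nu_2)$, we obtain $\kappa\to\kappa^*$, and so $\theta\to\theta^*$.

Suppose next that the points lie in the left tail. The right side of (B6) is now $\ln\mu^*+\sigma^*(Y_l-y_i^*)+O(\Delta^c)$. The secant on $[Y_3,Y_4]$ shows that the slope at $Y_3$ is at least $\sigma^*/2$. This slope is at most $\sigma\min(1,e^{-z(Y_3)})$. Hence $\sigma\ge\sigma^*/2$ and
$$e^{z(Y_2)}\le(2\sigma/\sigma^*)e^{-\sigma(Y_3-Y_2)}\le e^{-\sigma^*(Y_3-Y_2)/2}=O(\Delta^c).$$
The second inequality holds because $\sigma e^{-\sigma d}$ decreases in $\sigma$ for $\sigma\ge1/d$.

Using (B6) at $Y_1$ and $Y_2$ gives $\sigma=\sigma^*+O(\Delta^c)$ and $\ln\mu-\sigma y_i\to\ln\mu^*-\sigma^*y_i^*$. Subtracting the cases $i=1$ and $i=2$ gives $\kappa\to\kappa^*$. Then $\mu\to\mu^*$ and $y_i\to y_i^*$, so again $\theta\to\theta^*$.

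The set $\{\theta:D(q,p(\theta))\le D(q,p^*)\}$ is closed in $\Theta$, contains $\theta^*$, and shrinks to $\theta^*$. It is therefore eventually compact. Minimizers exist, and they converge to $\theta^*$. ∎

### B.4. Proof of Result 4

(i) Since $(1+g)/2\le1$, every $q\in\mathcal N_\epsilon$ satisfies
$$\varrho(q,p^0)^2\le\sum|q-p^0|^{1+g}\le(2k\epsilon)^{1+g}.\tag{B7}$$
This is $o(h^g)$, because $h\gtrsim1/m$. By (A9) and (A11), the set of points that fit $q$ at least as well as $\theta_0$ shrinks to $\theta_0$. The conclusion follows as at the end of B.3.

(ii) The set $\mathcal L(\xi)$ contains $\theta_0$ and is closed in $\Theta$ by a diagonal argument. By Result 3, it contains every $\theta$ with $\xi<\rho(\theta)<\rho_c$. Multiplying $\mu$ by a constant multiplies $\rho$ by the same constant, so the boundary cases belong to $\mathcal L(\xi)$ as well.

For the converse, Result 1 gives $h\asymp\Delta\asymp1/m$, so every cell has length $O(h)$. Let $q=(1-\epsilon)p^0+\epsilon r$, and suppose that $\hat\theta\in T_{EP}(q)$ converges to $\theta^*\ne\theta_0$ along a subsequence. Apply (B3) with $x=K_0\Delta$, and then (A9) and (B7):
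$$m^{-(1+g)\rho(\hat\theta)}\lesssim\sum p(\hat\theta)^{1+g}\lesssim\sum\ell^{1+g}+\epsilon^{1+g}\lesssim m^{-(1+g)\xi}.$$
Thus $\rho(\theta^*)\ge\xi$. It remains to exclude $\rho(\theta^*)>\rho_c$.

Up to a term free of $\theta$, the divergence $D(q,p(\theta))$ equals
$$H(\theta)=D(p^0,p(\theta))+\epsilon\sum\ell B'(p_{ij}(\theta))-R(\theta),\qquad R(\theta)=\epsilon\sum r_{ij}B'(p_{ij}(\theta)).\tag{B8}$$
Here $B'(x)\asymp x^g$ on $[0,1]$, and $H\ge-R$.

If $\theta'$ is fixed and $\rho(\theta')>\rho_c$, then $EZ_{\theta'}^{1+g}<\infty$ by (A3). Jensen's inequality gives $\sum p(\theta')^{1+g}\lesssim h^g$. Therefore, for a constant $C$,
$$H(\theta')\le Ch^g-R(\theta').\tag{B9}$$
On the other hand, $H(\hat\theta)\le H(\theta_0)\le O(\epsilon h^g)$, while $D(p^0,p(\hat\theta))\gtrsim h^g$ by (A11). Hence $R(\hat\theta)\gtrsim h^g$.

Assume that $\rho(\theta^*)>\rho_c$. Choose $t<1$ with $t\rho(\theta^*)>\rho_c$, and put $\theta'=(a^*,b^*,t\mu^*)$. Fix a small $\delta>0$.

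The cells meeting $[\delta,1-\delta]$ have $p_{ij}(\hat\theta)\le C_\delta h$, so they contribute $o(h^g)$ to $R(\hat\theta)$. On the other cells, (A3) gives $p_{ij}(\theta')/p_{ij}(\hat\theta)\gtrsim\delta^{-c}$, with $c>0$ and the implied constant independent of $\delta$. Thus eventually $R(\theta')\gtrsim\delta^{-cg}R(\hat\theta)$.

For small enough $\delta$, this implies $R(\theta')>Ch^g+R(\hat\theta)$. Then (B9) gives $H(\theta')<-R(\hat\theta)\le H(\hat\theta)$, which contradicts the minimality of $\hat\theta$.

(iii) By (A3), $R(\theta)\asymp m^{-\xi-g\mu/\mu_0}$ locally uniformly in $\theta$. Since $\xi<\rho_c=g(1-\rho_c)$, there is $t>\rho_c$ with $\xi+gt<g$. For $\theta'=(a_0,b_0,t\mu_0)$, inequality (B9) gives $m^gH(\theta')\to-\infty$. If minimizers $\hat\theta$ converged to $\theta_0$ along a subsequence, then $m^gH(\hat\theta)\ge-m^gR(\hat\theta)\to0$, a contradiction. ∎

### B.5. Proof of Result 5

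(i) Let $KL(q,p)=\sum\pi_iq_{ij}\ln(q_{ij}/p_{ij})$. Suppose that $\theta$ has likelihood at least that of $\theta_0$. Convexity and Result 2 give
$$KL(q,p(\theta))\le KL(q,p^0)\le\epsilon\ln(1/\min p^0_{ij})\lesssim\epsilon\ln m\to0.$$
By Pinsker's inequality, $\sum|p(\theta)-p^0|\to0$. Lemma 1 shows that the set of such $\theta$ shrinks to $\theta_0$, which proves the claim.

(ii) Uniformly on the compact parameter set, all cells have $p_{ij}(\theta)\lesssim1/n$. Hence (B8) and $H(\hat\theta)\le H(\theta_0)$ give $D(p^0,p(\hat\theta))\lesssim\epsilon n^{-g}$. The cells in any fixed bounded range of $y$ have $\ell\asymp1/n$. Applying (A10) to them, and then enlarging the range, gives $\sum|p(\hat\theta)-p^0|\to0$. Lemma 1 now yields $\hat\theta\to\theta_0$.

For the MLE, Jensen's inequality places $\sum\pi_i\ell\ln(p_{ij}(\theta)/\ell)$ between $E\ln Z_\theta$ and $0$, so this sum is uniformly bounded. The outlying survivors contribute
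$$\epsilon\sum_i\pi_i\ln S_i(e^n;\theta)=-n\epsilon\mu+O(1).$$
If $n\epsilon\to\infty$, the estimate of $\mu$ tends to the least value of $\mu$ in the compact set, which is below $\mu_0$. ∎

### B.6. Proof of Result 6

Let $\hat q$ denote the observed proportions. For $x\ge0$ and $y>0$, we have $|x^{(1+g)/2}-y^{(1+g)/2}|\le y^{(g-1)/2}|x-y|$. Taking expectations over the sample gives
$$\mathbb E\,\varrho(\hat q,q)^2\le\sum q_{ij}^g/N_i\lesssim m^{1-g}/N=o(h^g).$$
Bounding the Kullback–Leibler divergence by the chi-square divergence gives
$$\mathbb E\,KL(\hat q,p^0)=KL(q,p^0)+\mathbb E\,KL(\hat q,q)\le KL(q,p^0)+m/N.$$
The three convergence arguments use $q$ only through (B5), the bound $\varrho(q,p^0)^2=o(h^g)$, and the limit $KL(q,p^0)\to0$, respectively. By Markov's inequality, each of these holds in probability for $\hat q$. ∎

## References

[1] S. Baghel, S. Mondal, Exponential-polynomial divergence based inference for nondestructive one-shot devices under progressive stress model, arXiv:2503.06414 (2025).

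[2] A. Basu, I. R. Harris, N. L. Hjort, M. C. Jones, Robust and efficient estimation by minimising a density power divergence, Biometrika 85 (1998) 549–559.

[3] T. Mukherjee, A. Mandal, A. Basu, The B-exponential divergence and its generalizations with applications to parametric estimation, Statistical Methods & Applications 28 (2019) 241–257.

[4] P. Singh, A. Mandal, A. Basu, Robust inference using the exponential-polynomial divergence, Journal of Statistical Theory and Practice 15 (2021).

[5] N. Balakrishnan, E. Castilla, M. Jaenada, L. Pardo, Robust inference for non-destructive one-shot device testing under step-stress model with exponential lifetimes, arXiv:2204.11560 (2022).

[6] G. Kulldorff, Estimation from Grouped and Partially Grouped Samples, Wiley, 1961.

[7] W. Q. Meeker, Planning life tests in which units are inspected for failure, IEEE Transactions on Reliability 35 (1986) 571–578.

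[8] R. L. Eubank, A density-quantile function approach to optimal spacing selection, Annals of Statistics 9 (1981) 494–500.

[9] S. Roy, A. Sarkar, A. Ghosh, A. Basu, Asymptotic breakdown point analysis for a general class of minimum divergence estimators, arXiv:2304.07466 (2023).

[10] S. Jana, S. Roy, A. Basu, A. Ghosh, Asymptotic breakdown point analysis of the minimum density power divergence estimator under independent non-homogeneous setups, arXiv:2508.12426 (2025).

[11] S. Roy, S. Basu, A. Ghosh, A. Basu, Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators, arXiv:2607.04343 (2026).

[12] N. Martín, Checking the cumulative exposure model: cumulative chi-squared goodness-of-fit tests for interval-monitored step-stress life tests, arXiv:2611.29374 (2026).

[13] D. L. Donoho, R. C. Liu, The "automatic" robustness of minimum distance functionals, Annals of Statistics 16 (1988) 552–586.
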